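# Risk-Neutral Surrogates for Robust CARA Optimization

Claude

*Autonomous unpublished manuscript*

We ask whether risk aversion can be moved out of the objective of a robust CARA optimization model and into its random data. For a bounded cost driven by independent factors, we compare the CARA certainty equivalent with an ordinary expectation in which nature selects each factor from a random menu of priced outcomes. This expectation is a known upper bound. We prove a reverse inequality whose constants depend on neither the dimension, the distributions nor the risk tolerance. Consider a two-stage linear model with complete fixed recourse in which each marginal ambiguity set has a largest member in the convex order. The surrogate is then at most the certainty equivalent obtained by doubling both the uncertainty and the risk tolerance. If every affine piece of the cost has a nonnegative mean, it is at most twice the true certainty equivalent. For project management with finitely supported worst-case marginals, the surrogate is a risk-neutral stochastic linear program with modified durations, and the sample size needed to solve it does not depend on the risk tolerance. The factor two is the best possible among safe activity-by-activity substitutions that leave deterministic durations unchanged. By contrast, the exponential conic approximation of Chen and Sim can be off by a factor of order $\sqrt m/\log^{3/2}m$ on networks with $m$ activities.

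*Key words*: robust optimization, constant absolute risk aversion, stochastic programming, random perturbations

## 1. Introduction

The attitude of a decision maker toward risk determines which scenarios matter, and hence how hard her problem is to solve. A risk-neutral decision maker cares about typical scenarios, which sampling reveals. A completely risk-averse one cares about the worst scenario, which optimization reveals. *Constant absolute risk aversion* (CARA) interpolates between the two through a risk tolerance level. At intermediate levels, the certainty equivalent may be governed by scenarios that are exponentially rare and yet far from the worst.

Chen and Sim (2023) develop a framework for CARA optimization with independent factors whose marginals are ambiguous. They evaluate affine payoffs exactly. For models with recourse, they combine a multi-deflected linear decision rule (MLDR) with a division of the risk tolerance among the terms of the payoff, and arrive at a safe exponential conic approximation. Their project management study shows that sample average approximation (SAA) deteriorates as the risk tolerance falls. Neither approach comes with a general guarantee that is uniform in the risk tolerance. Sampling guarantees for other risk-averse models likewise weaken as risk aversion grows (see, *e.g.*, So et al. 2009).

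The exact treatment of affine payoffs suggests a different question. On a single path of a project network, a CARA decision maker may replace each duration by its own certainty equivalent and then forget about risk. On a general network she cannot, because she does not know which path will be critical. *Can she replace each duration by another random duration, chosen without looking at the network, and then act as if she were risk-neutral?* We show that she can, at the loss of a factor of two, and that the underlying inequality is not specific to networks.

Our construction comes from approximate inference. Hazan and Jaakkola (2012) bound a log-partition function from above by the expected maximum of the energy after independent Gumbel perturbations are added to each coordinate. The safe half of our comparison is their bound, written in the Poisson form of the Gumbel method (see Maddison et al. 2014). The companion lower bounds known to us scale the perturbations down by the number of coordinates (Hazan et al. 2019, Balog et al. 2017). For counting problems, Barvinok and Samorodnitsky (2007) obtain two-sided estimates from logistic weights, without a uniform constant ratio.

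Related upper bounds appear in probability. Maurey (1991) and Vitale (1996) bound exponential moments by ordinary expectations for bounded and Gaussian factors, respectively. For random signs, Augeri (2021) bounds a log-partition function by a deterministic variational problem plus an unspecified universal multiple of an expected supremum. Replacing durations by larger ones in a convex order is classical in project management (Meilijson and Nádas 1979). To our knowledge, the reverse inequality below and its sharp constant are new. Its extension from one factor to many follows the pattern familiar from hypercontractivity (Bonami 1970).

### Summary of contributions

(i) We prove a dimension-free converse to the perturbation bound for every bounded function of independent factors (Theorem 1).

(ii) For two-stage linear models with complete fixed recourse and marginal ambiguity sets that have a largest member in the convex order, we show that the surrogate is tight up to a doubling of the uncertainty and the risk tolerance. It is a 2-approximation when all affine pieces have nonnegative means (Theorem 2).

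(iii) We bound the sample size independently of the risk tolerance (Theorem 3). For project management with finitely supported worst-case marginals, the sampled problem is a linear program.

(iv) We show that the factor two cannot be improved by any safe activity-by-activity substitution that preserves deterministic durations (Theorem 4). The conic approximation and direct SAA of polynomial size both have unbounded ratios on project networks (Proposition 4).

**Notations.** We write $[n]=\{1,\dots,n\}$ and $(v)^+=\max\{v,0\}$, and mark random quantities with a tilde. Logarithms are natural. We work with costs rather than payoffs, so the CARA certainty equivalent at risk tolerance $\kappa\in(0,\infty)$ is
$$\mathbb C^\kappa[\tilde v]\triangleq\kappa\log\mathbb E\left[\exp(\tilde v/\kappa)\right].$$
Its supremum over an ambiguity set $\mathcal F$ is $\mathbb C^\kappa_{\mathcal F}[\tilde v]$. Numbered results of Chen and Sim refer to their manuscript of April 4, 2023.

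## 2. A risk-neutral surrogate for CARA preferences

We begin with a known distribution. The factors $\tilde z_j\sim\mathbb P_j$, $j\in[n]$, are independent and take values in compact intervals. We let $\mathcal Z$ be the product of these intervals and $\boldsymbol\mu=\mathbb E[\tilde{\boldsymbol z}]$.

**Definition 1.** The *menu* of factor $j$ consists of independent draws $\tilde z_j^1,\tilde z_j^2,\dots$ from $\mathbb P_j$ with prices
$$\tilde\pi_j^k\triangleq\log\big(\tilde\Gamma_j^k/\tilde\Gamma_j^1\big),$$
where $\tilde\Gamma_j^1<\tilde\Gamma_j^2<\cdots$ are the arrival times of a unit-rate Poisson process. All draws and processes are independent. For a bounded measurable $f:\mathcal Z\to\mathbb R$, let
$$\tilde V^\kappa[f]\triangleq\max_{k_1,\dots,k_n\ge1}\Big\{f\big(\tilde z_1^{k_1},\dots,\tilde z_n^{k_n}\big)-\kappa\sum_{j\in[n]}\tilde\pi_j^{k_j}\Big\}.$$
The *risk-neutral surrogate* of $f$ is $\mathbb S^\kappa[f]\triangleq\mathbb E\big[\tilde V^\kappa[f]\big]$.

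The first item of each menu is free, and nature must pay to use a later one. The prices tend to infinity, so the maximum is attained almost surely.

If $\mathbb P_j$ has finite support, only the first appearance of each atom matters. To sample the menu, draw for each atom $\zeta$ an independent exponential variable $\tilde E_j(\zeta)$ with rate $\mathbb P_j(\{\zeta\})$, and set
$$\tilde\pi_j(\zeta)=\log\Big(\tilde E_j(\zeta)\big/\min_{\zeta'}\tilde E_j(\zeta')\Big).\tag{1}$$

### Costs with a single factor

**Proposition 1.** *Let $\tilde v=g(\tilde z_j)$ with $g$ bounded and measurable, and let $\tilde v^*=\max_k\{g(\tilde z_j^k)-\kappa\tilde\pi_j^k\}$. For all $\alpha\in\mathbb R$:*

1. $\mathbb P[\tilde v^*\le\alpha]=\mathbb P[\tilde v\le\alpha]\big/\mathbb E\big[\exp((\tilde v-\alpha)^+/\kappa)\big]$.
2. $\mathbb E[\max\{\alpha,\tilde v^*\}]=\mathbb C^\kappa[\max\{\alpha,\tilde v\}]$. *In particular,* $\mathbb E[\tilde v^*]=\mathbb C^\kappa[\tilde v]$.
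3. $\mathbb C^{2\kappa}[\tilde v^*]+\mathbb C^{2\kappa}[\tilde v]\le2\,\mathbb C^\kappa[\tilde v]$.

**Remark 1.** The second property says that a risk-neutral agent facing $\tilde v^*$ agrees with a CARA agent facing $\tilde v$, whatever the length $\alpha$ of a competing path. The third property is the key estimate. It limits the randomness that the menu introduces, and it does so through exponential moments, which can be iterated over the factors.

### Costs with many factors

**Proposition 2.** *The surrogate has the following properties.*

1. $\inf f\le\tilde V^\kappa[f]\le\sup f$.
2. *$\tilde V^\kappa[f]$ is monotone and convex in $f$, and $\tilde V^{\lambda\kappa}[\lambda f+\nu]=\lambda\tilde V^\kappa[f]+\nu$ for $\lambda>0$ and $\nu\in\mathbb R$.*
3. *$\mathbb S^\kappa[f]$ tends to $\mathbb E[f(\tilde{\boldsymbol z})]$ as $\kappa\to\infty$ and to $\operatorname{ess\,sup}f(\tilde{\boldsymbol z})$ as $\kappa\downarrow0$.*
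4. *If $f(\boldsymbol z)=\sum_jf_j(z_j)$, then $\mathbb S^\kappa[f]=\mathbb C^\kappa[f(\tilde{\boldsymbol z})]$.*

The surrogate is thus exact for affine costs and at both extremes of risk tolerance. To describe its accuracy elsewhere, let
$$(Hf)(\boldsymbol z)\triangleq\mathbb E[f(\tilde{\boldsymbol z}')],$$
where, independently for each $j$, $\tilde z_j'$ equals $z_j$ with probability $1/2$ and is otherwise a fresh draw from $\mathbb P_j$.

**Theorem 1.** *For every bounded measurable $f:\mathcal Z\to\mathbb R$ and every $\kappa\in(0,\infty)$,*
$$\mathbb S^{\kappa/2}[Hf]\ \le\ \mathbb C^\kappa\big[\tilde V^{\kappa/2}[Hf]\big]\ \le\ \mathbb C^\kappa[f(\tilde{\boldsymbol z})]\ \le\ \mathbb S^\kappa[f].$$

**Remark 2.** The last inequality is the bound of Hazan and Jaakkola (2012), and the first is Jensen's. The middle inequality is our contribution. The theorem places the certainty equivalent between two ordinary expectations of bounded random variables, and it requires no convexity.

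## 3. Two-stage optimization and tractable reformulations

We now introduce ambiguity and recourse. Given a here-and-now decision $\boldsymbol x\in\mathcal X$, the cost is
$$f(\boldsymbol x,\boldsymbol z)=\min_{\boldsymbol y}\big\{\boldsymbol c^\top\boldsymbol y:\ \boldsymbol B\boldsymbol y\ge\boldsymbol a(\boldsymbol x)+\boldsymbol A(\boldsymbol x)\boldsymbol z\big\},\tag{2}$$
where there are $m$ constraints and $\boldsymbol a,\boldsymbol A$ are affine in $\boldsymbol x$. The decision maker minimizes $\mathbb C^\kappa_{\mathcal F}[f(\boldsymbol x,\tilde{\boldsymbol z})]$.

**Assumption 1 (Largest marginals).** *The factors are independent, and the distribution of $\tilde z_j$ lies in a set $\mathcal F_j$ of distributions on a compact interval. Some $\mathbb P_j\in\mathcal F_j$ maximizes the expectation of every convex function over $\mathcal F_j$.*

We write $\mathcal F$ for the resulting set of product distributions and draw the menus from these $\mathbb P_j$. The assumption holds for every known distribution on a compact interval. It also holds for the symmetric, the symmetric unimodal, and the mean–support sets. For the mean–absolute-deviation set used in the experiments of Chen and Sim, $\mathbb P_j$ has at most three atoms (Ben-Tal and Hochman 1972). Variance-constrained sets are not covered in general.

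**Assumption 2 (Complete recourse).** *Problem (2) is feasible and has a finite value for every right-hand side.*

By duality,
$$f(\boldsymbol x,\boldsymbol z)=\max_{\boldsymbol u\in\mathcal U}\boldsymbol u^\top\big(\boldsymbol a(\boldsymbol x)+\boldsymbol A(\boldsymbol x)\boldsymbol z\big),$$
where $\mathcal U$ is the vertex set of $\{\boldsymbol u\ge\boldsymbol0:\boldsymbol B^\top\boldsymbol u=\boldsymbol c\}$. We denote the smallest mean of an affine piece by
$$\underline f(\boldsymbol x)\triangleq\min_{\boldsymbol u\in\mathcal U}\boldsymbol u^\top\big(\boldsymbol a(\boldsymbol x)+\boldsymbol A(\boldsymbol x)\boldsymbol\mu\big).$$

**Theorem 2.** *Under Assumptions 1 and 2, for every $\boldsymbol x$ and every $\kappa\in(0,\infty)$,*
$$\mathbb C^\kappa_{\mathcal F}[f(\boldsymbol x,\tilde{\boldsymbol z})]\ \le\ \mathbb S^\kappa[f(\boldsymbol x,\cdot)]\ \le\ \mathbb C^{2\kappa}_{\mathcal F}\big[f\big(\boldsymbol x,\boldsymbol\mu+2(\tilde{\boldsymbol z}-\boldsymbol\mu)\big)\big]\tag{3}$$
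*and*
$$\mathbb S^\kappa[f(\boldsymbol x,\cdot)]-\underline f(\boldsymbol x)\ \le\ 2\Big(\mathbb C^\kappa_{\mathcal F}[f(\boldsymbol x,\tilde{\boldsymbol z})]-\underline f(\boldsymbol x)\Big).\tag{4}$$

**Remark 3.** The certainty equivalent is nonincreasing in the risk tolerance, so (3) remains valid with $\kappa$ in place of $2\kappa$. If $\underline f(\boldsymbol x)\ge0$, then (4) makes the surrogate a 2-approximation of the total cost. If all pieces have the same mean, it is a 2-approximation of the premium over the nominal cost $f(\boldsymbol x,\boldsymbol\mu)$.

### Sample size

By Proposition 2, $\tilde V^\kappa[f(\boldsymbol x,\cdot)]$ is convex in $\boldsymbol x$ and stays within the range of $f$. The standard analysis of risk-neutral SAA (see Shapiro et al. 2014) therefore applies, and $\kappa$ plays no role in it.

**Theorem 3.** *Let Assumptions 1 and 2 hold, with $\mathcal X\subseteq[0,1]^d$ nonempty and compact. Suppose that on $\mathcal X\times\mathcal Z$ the cost takes values in an interval of length $R>0$ and is $L$-Lipschitz in $\boldsymbol x$ for the maximum norm, with $L>0$. For $\epsilon>0$ and $\delta\in(0,1)$, let $\hat{\boldsymbol x}$ minimize the average of $\tilde V^\kappa[f(\boldsymbol x,\cdot)]$ over*
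$$S\ \ge\ \frac{8R^2}{\epsilon^2}\Big(d\log\Big\lceil\frac{8L}{\epsilon}\Big\rceil+\log\frac2\delta\Big)$$
*independent samples of the menus. With probability at least $1-\delta$,*
$$\mathbb C^\kappa_{\mathcal F}[f(\hat{\boldsymbol x},\tilde{\boldsymbol z})]\le\min_{\boldsymbol x\in\mathcal X}\mathbb S^\kappa[f(\boldsymbol x,\cdot)]+\epsilon\le\min_{\boldsymbol x\in\mathcal X}\Big\{2\,\mathbb C^\kappa_{\mathcal F}[f(\boldsymbol x,\tilde{\boldsymbol z})]-\underline f(\boldsymbol x)\Big\}+\epsilon.$$

### Recourse with binary dual vertices

Evaluating one sample of $\tilde V^\kappa$ is a worst-case problem with separable penalties. In general it is as hard as maximizing a convex function over a box. For the following class, it is just the original recourse problem with new data.

**Proposition 3.** *Suppose $\mathcal U\subseteq\{0,1\}^m$ and each constraint has its own factor, so that the $i$th right-hand side in (2) has the form $t_i(\boldsymbol x,z_i)$. Then*
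$$\tilde V^\kappa[f(\boldsymbol x,\cdot)]=\min_{\boldsymbol y}\big\{\boldsymbol c^\top\boldsymbol y:\boldsymbol B\boldsymbol y\ge\tilde{\boldsymbol t}^*(\boldsymbol x)\big\},\qquad\tilde t_i^*(\boldsymbol x)\triangleq\max_k\big\{t_i(\boldsymbol x,\tilde z_i^k)-\kappa\tilde\pi_i^k\big\}.$$
*The components of $\tilde{\boldsymbol t}^*(\boldsymbol x)$ are independent.*

**Example 1 (Project management).** Consider the model of Chen and Sim on an acyclic network with $m$ activities, each lying on a path from the start event to the end event. Activity $e=(i,j)$ lasts $b_e+a_e(1-x_e)\tilde z_e$, where $b_e\ge0$ and $\tilde z_e$ has mean zero. The allocation $\boldsymbol x$ lies in a polytope $\mathcal X\subseteq[0,1]^m$. The dual vertices are the incidence vectors of paths, so Proposition 3 applies. If each $\mathbb P_e$ has finite support, the sampled surrogate problem is the linear program
$$\begin{aligned}\min_{\boldsymbol x\in\mathcal X,\ \boldsymbol y}\quad&\frac1S\sum_{s\in[S]}y^s_{\rm end}\\ \text{s.t.}\quad&y_j^s\ge y_i^s+b_e+a_e(1-x_e)\zeta-\kappa\pi_e^s(\zeta)&&\forall e=(i,j),\ \zeta\in\operatorname{supp}\mathbb P_e,\ s\in[S]\\&y^s_{\rm start}=0&&\forall s\in[S],\end{aligned}$$
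with prices sampled from (1). Under mean–absolute-deviation ambiguity, it has at most three precedence constraints per activity and sample.

Let $f_0>0$ be the nominal completion time and $Z^*$ the optimal robust CARA value, so that $Z^*\ge f_0$. If $|a_ez_e|\le\rho b_e$ throughout the supporting intervals, we may take $R=2\rho f_0$ and $L=\rho f_0$. Theorem 3 with accuracy $\epsilon f_0$ then gives a solution of value at most $(2+\epsilon)Z^*$, with probability at least $1-\delta$, from
$$S=O\Big(1+\rho^2\epsilon^{-2}\big(m\log(2+\rho/\epsilon)+\log(2/\delta)\big)\Big)$$
samples, at every risk tolerance. On the grid networks tested by Chen and Sim, all paths have nominal length $f_0$. There the premium of the solution over $f_0$ is at most $2(Z^*-f_0)+\epsilon f_0$.

**Remark 4.** A second tractable class arises when $f(\boldsymbol x,\cdot)$ is supermodular and the $\mathbb P_j$ have finite support. An example is the multi-period holding and backlogging cost of orders fixed in advance. A sample of $\tilde V^\kappa$ is then the maximum of a supermodular function on a product of finite chains, which is computable in polynomial time (Grötschel et al. 1988).

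## 4. Tightness and comparison with other approximations

### Optimality of the factor two

Fix $\kappa$. A *substitution rule* maps each finitely supported distribution on $\mathbb R_+$ to a distribution on $\mathbb R_+$ and leaves point masses unchanged. We apply it independently to each activity of a project network with independent durations. The rule is *safe* if, on every network, the expected completion time after substitution is at least the CARA certainty equivalent before substitution. By Theorem 1 and Proposition 3, the rule $\tilde t\mapsto\tilde t^*$ is safe.

**Theorem 4.** *Fix $\kappa\in(0,\infty)$.*

1. *On every project network, every safe substitution rule gives an expected completion time at least as large as that given by $\tilde t\mapsto\tilde t^*$.*
2. *For every $\epsilon>0$, there is a network of parallel chains with i.i.d. nonnegative two-point durations whose completion time $f$ satisfies $\mathbb S^\kappa[f]\ge(2-\epsilon)\,\mathbb C^\kappa[f(\tilde{\boldsymbol z})]>0$.*

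*Consequently, no safe rule guarantees a ratio below 2. Moreover, the constant 2 in (4) cannot be reduced, and the two occurrences of 2 in (3) cannot be replaced by a common $\vartheta\in[1,2)$.*

### Conic and Monte Carlo approximations

**Proposition 4.**

1. *For each integer $k\ge2$, there is a project network with $m=k^2\lceil2\log(ek)\rceil$ activities and mean–support ambiguity sets on which, at $\kappa=1$, the conic bound (24) of Chen and Sim is at least $k/(2\log k+4)$ times the true value. This ratio is of order $\sqrt m/\log^{3/2}m$.*
2. *For each $m\ge2$, there are a single chain of $m$ activities and a risk tolerance for which the certainty equivalent is at least $m/2$, while its direct SAA estimate from $S$ samples has expectation at most $\log S+2$.*

**Remark 5.** The surrogate is within a factor of two on the first instance and exact on the second. The conic bound retains two advantages. It is deterministic, and it extends to multi-period models with adaptive decisions, which we do not treat.

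## Appendix A: Proofs of results

*Proof of Proposition 1.* By scaling, take $\kappa=1$. We drop the index $j$ and write $\tilde v^k=g(\tilde z^k)$.

(1) Condition on $\tilde\Gamma^1=\gamma$. The later arrivals form a unit-rate Poisson process on $(\gamma,\infty)$ with independent marks $\tilde v^k$. We have $\tilde v^*\le\alpha$ exactly when $\tilde v^1\le\alpha$ and no later arrival satisfies $\tilde\Gamma^k<\gamma e^{\tilde v^k-\alpha}$. The number of such arrivals is Poisson with mean $\gamma w$, where $w=\mathbb E[(e^{\tilde v-\alpha}-1)^+]$. Hence
$$\mathbb P[\tilde v^*\le\alpha]=\mathbb P[\tilde v\le\alpha]\int_0^\infty e^{-\gamma}e^{-\gamma w}\,d\gamma=\frac{\mathbb P[\tilde v\le\alpha]}{1+w},$$
and $1+w=\mathbb E[e^{(\tilde v-\alpha)^+}]$.

(2) Let $D(\alpha)=\mathbb E[e^{\max\{\alpha,\tilde v\}}]$. Part 1 can be written as
$$\mathbb P[\tilde v^*\le\alpha]=\frac{e^\alpha\,\mathbb P[\tilde v\le\alpha]}{D(\alpha)},\qquad\mathbb P[\tilde v^*>\alpha]=\frac{\mathbb E[e^{\tilde v}\mathbf 1\{\tilde v>\alpha\}]}{D(\alpha)}.\tag{5}$$
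By the first identity, the convex functions $\alpha\mapsto\mathbb E[\max\{\alpha,\tilde v^*\}]$ and $\log D$ have the same right derivative. Both equal $\alpha$ for large $\alpha$, so they coincide. Taking $\alpha\le\inf g$ gives $\mathbb E[\tilde v^*]=\mathbb C^1[\tilde v]$.

(3) After adding a constant to $g$, we may assume $\mathbb E[e^{\tilde v}]=1$. We must then show $\mathbb E[e^{\tilde v^*/2}]\,\mathbb E[e^{\tilde v/2}]\le1$.

Since $D(\alpha)\ge\max\{1,e^\alpha\}$, (5) gives
$$\mathbb P[\tilde v^*>\alpha]\le e^{-\alpha}\,\mathbb E[e^{\tilde v}\mathbf 1\{\tilde v>\alpha\}]\quad(\alpha\ge0),\qquad\mathbb P[\tilde v^*\le\alpha]\le e^{\alpha/2}\,\mathbb P[\tilde v\le\alpha]\quad(\alpha\le0).$$
By part 2, $\mathbb E[\tilde v^*]=0$. Therefore
$$\begin{aligned}\mathbb E[e^{\tilde v^*/2}]-1&=\mathbb E\big[e^{\tilde v^*/2}-1-\tilde v^*/2\big]\\&=\int_0^\infty\frac{e^{\alpha/2}-1}2\,\mathbb P[\tilde v^*>\alpha]\,d\alpha+\int_{-\infty}^0\frac{1-e^{\alpha/2}}2\,\mathbb P[\tilde v^*\le\alpha]\,d\alpha\\&\le\mathbb E\Big[\mathbf 1\{\tilde v>0\}\,e^{\tilde v}\int_0^{\tilde v}\frac{e^{-\alpha/2}-e^{-\alpha}}2\,d\alpha\Big]+\mathbb E\Big[\mathbf 1\{\tilde v\le0\}\int_{\tilde v}^0\frac{e^{\alpha/2}-e^{\alpha}}2\,d\alpha\Big].\end{aligned}$$
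The two inner integrals equal $\frac12(1-e^{-\tilde v/2})^2$ and $\frac12(1-e^{\tilde v/2})^2$, respectively. The right-hand side is thus
$$\tfrac12\,\mathbb E\big[(e^{\tilde v/2}-1)^2\big]=1-\mathbb E[e^{\tilde v/2}].$$
With $q=\mathbb E[e^{\tilde v/2}]$, we conclude that $\mathbb E[e^{\tilde v^*/2}]\,q\le(2-q)q\le1$. ∎

*Proof of Proposition 2.* The first two properties follow from the definition, since the prices are nonnegative and $\tilde\pi_j^1=0$.

As $\kappa\to\infty$, $\tilde V^\kappa[f]$ decreases almost surely to $f(\tilde z_1^1,\dots,\tilde z_n^1)$, because $\tilde\pi_j^k\ge\tilde\pi_j^2>0$ for $k\ge2$. As $\kappa\downarrow0$, it increases to the supremum of $f$ over all selections. Each of the countably many selections is distributed as $\tilde{\boldsymbol z}$, and those with $k_1=\dots=k_n$ are independent. This supremum therefore equals the essential supremum almost surely. Bounded convergence gives the third property.

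For separable $f$, the maximum splits over $j$, and the certainty equivalent is additive over independent terms. The fourth property then follows from Proposition 1(2). ∎

*Proof of Theorem 1.* Take $\tilde{\boldsymbol z}$ independent of the menus. Write $\boldsymbol z_{>j}=(z_{j+1},\dots,z_n)$, and let $\mathbb E_j$ denote expectation over menu $j$ alone.

*Upper bound.* We follow Hazan and Jaakkola (2012). Define
$$W_j(\boldsymbol z_{>j})=\max_{k_1,\dots,k_j}\Big\{f\big(\tilde z_1^{k_1},\dots,\tilde z_j^{k_j},\boldsymbol z_{>j}\big)-\kappa\sum_{i\le j}\tilde\pi_i^{k_i}\Big\},$$
so that $W_0=f$ and $W_n=\tilde V^\kappa[f]$. Let $C_j$ be the certainty equivalent of $W_j(\tilde{\boldsymbol z}_{>j})$ with the menus held fixed.

Fix menus $1,\dots,j-1$ and put $g(s)=\mathbb C^\kappa[W_{j-1}(s,\tilde{\boldsymbol z}_{>j})]$. Independence and Proposition 1(2) give
$$C_{j-1}=\mathbb C^\kappa[g(\tilde z_j)]=\mathbb E_j\Big[\max_k\big\{g(\tilde z_j^k)-\kappa\tilde\pi_j^k\big\}\Big]\le\mathbb E_j[C_j].$$
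The inequality holds because $W_{j-1}(\tilde z_j^k,\cdot)-\kappa\tilde\pi_j^k\le W_j$ for every $k$. Taking expectations and iterating yields $\mathbb C^\kappa[f(\tilde{\boldsymbol z})]=C_0\le\mathbb E[C_n]=\mathbb S^\kappa[f]$.

*Lower bound.* Let $f_0=f$ and
$$f_j(\boldsymbol z)=\tfrac12f_{j-1}(\boldsymbol z)+\tfrac12\int f_{j-1}(z_1,\dots,z_{j-1},s,\boldsymbol z_{>j})\,\mathbb P_j(ds),$$
so that $f_n=Hf$. Define
$$M_j(\boldsymbol z_{>j})=\max_{k_1,\dots,k_j}\Big\{f_j\big(\tilde z_1^{k_1},\dots,\tilde z_j^{k_j},\boldsymbol z_{>j}\big)-\frac\kappa2\sum_{i\le j}\tilde\pi_i^{k_i}\Big\}.$$
Then $M_0=f$ and $M_n=\tilde V^{\kappa/2}[Hf]$.

Fix menus $1,\dots,j-1$ and the vector $\boldsymbol z_{>j}$. Put $g(s)=M_{j-1}(s,\boldsymbol z_{>j})$, and let $\tilde v$ and $\tilde v^*$ be as in Proposition 1. For every selection $k_1,\dots,k_{j-1}$ and every $s$,
$$f_{j-1}\big(\tilde z_1^{k_1},\dots,\tilde z_{j-1}^{k_{j-1}},s,\boldsymbol z_{>j}\big)-\frac\kappa2\sum_{i<j}\tilde\pi_i^{k_i}\le g(s).$$
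Applying this to both terms in the definition of $f_j$ gives
$$M_j(\boldsymbol z_{>j})\le\max_k\Big\{\tfrac12g(\tilde z_j^k)+\tfrac12\mathbb E[\tilde v]-\tfrac\kappa2\tilde\pi_j^k\Big\}=\frac{\tilde v^*+\mathbb E[\tilde v]}2.$$
By Jensen's inequality and Proposition 1(3),
$$\mathbb E_j\big[e^{M_j(\boldsymbol z_{>j})/\kappa}\big]\le\mathbb E\big[e^{\tilde v^*/2\kappa}\big]\,\mathbb E\big[e^{\tilde v/2\kappa}\big]\le\mathbb E\big[e^{\tilde v/\kappa}\big]=\int e^{M_{j-1}(s,\boldsymbol z_{>j})/\kappa}\,\mathbb P_j(ds).$$
Integrating over the earlier menus and over $\tilde{\boldsymbol z}_{>j}$ shows that $\mathbb E[e^{M_j(\tilde{\boldsymbol z}_{>j})/\kappa}]$ is nonincreasing in $j$. Comparing $j=n$ with $j=0$ proves the middle inequality. The first inequality is Jensen's. ∎

*Proof of Theorem 2.* We suppress $\boldsymbol x$. If $h$ is convex, so is $e^{h/\kappa}$. Replacing the marginals by $\mathbb P_j$ one at a time therefore shows that $\mathbb C^\kappa_{\mathcal F}[h(\tilde{\boldsymbol z})]$ is attained at the product of the $\mathbb P_j$. We may thus work under this distribution, and the first inequality in (3) follows from Theorem 1.

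For convex $h$, Jensen's inequality gives
$$(Hh)(\boldsymbol z)\ge h\big((\boldsymbol z+\boldsymbol\mu)/2\big).\tag{6}$$
Take $h(\boldsymbol z)=f(2\boldsymbol z-\boldsymbol\mu)$, which is convex and bounded on $\mathcal Z$ by Assumption 2. Then $Hh\ge f$, and Theorem 1 at risk tolerance $2\kappa$ gives
$$\mathbb S^\kappa[f]\le\mathbb S^\kappa[Hh]\le\mathbb C^{2\kappa}[h(\tilde{\boldsymbol z})].$$
This completes (3).

Next take $h=f$ in (6). The value of an affine piece at $(\boldsymbol z+\boldsymbol\mu)/2$ is the average of its values at $\boldsymbol z$ and $\boldsymbol\mu$, so $Hf\ge\frac12f+\frac12\underline f$. By Proposition 2(2) and Theorem 1,
$$\tfrac12\mathbb S^\kappa[f]+\tfrac12\underline f=\mathbb S^{\kappa/2}\big[\tfrac12f+\tfrac12\underline f\big]\le\mathbb S^{\kappa/2}[Hf]\le\mathbb C^\kappa[f(\tilde{\boldsymbol z})],$$
which is (4). ∎

*Proof of Theorem 3.* For fixed menus, $\tilde V^\kappa[f(\boldsymbol x,\cdot)]$ is $L$-Lipschitz in $\boldsymbol x$ and lies in the given interval of length $R$. Divide $[0,1]^d$ into $\lceil8L/\epsilon\rceil^d$ equal cubes, and choose a point of $\mathcal X$ in each cube that meets $\mathcal X$.

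By Hoeffding's inequality, the sample average at a chosen point differs from its expectation by more than $\epsilon/4$ with probability at most $2\exp(-S\epsilon^2/(8R^2))$. A union bound and the Lipschitz property show that, with probability at least $1-\delta$, the difference is at most $\epsilon/2$ throughout $\mathcal X$. On this event, $\hat{\boldsymbol x}$ is $\epsilon$-optimal for the surrogate. Theorem 2 completes the proof. ∎

*Proof of Proposition 3.* Exchanging the two maximizations gives
$$\tilde V^\kappa[f(\boldsymbol x,\cdot)]=\max_{\boldsymbol u\in\mathcal U}\sum_{i\in[m]}\max_k\big\{u_it_i(\boldsymbol x,\tilde z_i^k)-\kappa\tilde\pi_i^k\big\}.$$
The inner maximum is $0$ when $u_i=0$ and $\tilde t_i^*(\boldsymbol x)$ when $u_i=1$. The expression therefore equals $\max_{\boldsymbol u\in\mathcal U}\boldsymbol u^\top\tilde{\boldsymbol t}^*(\boldsymbol x)$, and duality gives the formula. Independence holds because distinct components use distinct menus. ∎

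*Proof of Theorem 4.* (1) Let a safe rule send $\tilde t$ to $\tilde t'$. Apply it to the network in which $\tilde t$ runs in parallel with a deterministic activity of length $\alpha\ge0$. Safety and Proposition 1(2) give
$$\mathbb E[\max\{\alpha,\tilde t'\}]\ge\mathbb C^\kappa[\max\{\alpha,\tilde t\}]=\mathbb E[\max\{\alpha,\tilde t^*\}].$$
In any network, the completion time as a function of one duration $t\ge0$ has the form $\beta+\max\{\alpha,t\}$ with $\alpha\ge0$. Replacing $\tilde t^*$ by $\tilde t'$ one activity at a time therefore never decreases its expectation.

(2) By scaling, take $\kappa=1$. Fix a positive integer $r$ and let $N=\lceil e^r\rceil$. Take $N$ parallel chains of $k\ge r$ activities. Each duration equals $k$ with probability $p=(r/k)e^{-k}$ and is zero otherwise. Bounding the maximum of the exponentials by their sum gives
$$\mathbb C^1[f(\tilde{\boldsymbol z})]\le\log\big(N(1+pe^k)^k\big)\le\log N+r\le2r+1.$$

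By (5), for each fixed $\alpha\ge0$ and $k>\alpha$,
$$k\,\mathbb P[\tilde t^*>\alpha]=\frac{r}{r/k+(1-p)e^\alpha}\ \longrightarrow\ re^{-\alpha}\qquad(k\to\infty).$$
The number of nonzero substituted durations on a chain thus converges in distribution to a Poisson variable of mean $r$. Given that it is nonzero, each duration converges to a standard exponential variable. The length of a chain therefore converges to a compound Poisson variable $\tilde Y_r$ with rate $r$ and standard exponential jumps. By Proposition 3 and Fatou's lemma, $\liminf_{k\to\infty}\mathbb S^1[f]$ is at least the expected maximum of $N$ independent copies of $\tilde Y_r$.

Now $\tilde Y_r$ is a sum of $r$ independent copies of $\tilde Y_1$, and $\log\mathbb E[e^{\theta\tilde Y_1}]=\theta/(1-\theta)$ for $\theta<1$. The convex conjugate of this function at $w>0$ is $(\sqrt w-1)^2$. For $w\in(1,4)$, Cramér's theorem (Dembo and Zeitouni 1998, Theorem 2.2.3) gives
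$$\mathbb P[\tilde Y_r>wr]\ge\exp\big(-r(\sqrt w-1)^2-o(r)\big).$$
Since $(\sqrt w-1)^2<1$, we have $N\,\mathbb P[\tilde Y_r>wr]\to\infty$. The maximum of the $N$ copies thus exceeds $wr$ with probability tending to one. Choosing $w$ close to 4, then $r$ large, and then $k$ large makes the ratio $\mathbb S^1[f]/\mathbb C^1[f(\tilde{\boldsymbol z})]$ exceed $2-\epsilon$.

For the consequences, parts 1 and 2 together rule out a safe rule with ratio below 2. In these instances $\underline f\ge0$, so (4) with a constant $\vartheta\in[1,2)$ would give $\mathbb S^\kappa[f]\le\vartheta\,\mathbb C^\kappa[f(\tilde{\boldsymbol z})]$, contradicting part 2. The completion time is monotone and positively homogeneous in the durations, and $\boldsymbol\mu\ge\boldsymbol0$. Hence
$$\mathbb C^{\vartheta\kappa}\big[f\big(\boldsymbol\mu+\vartheta(\tilde{\boldsymbol z}-\boldsymbol\mu)\big)\big]\le\mathbb C^{\vartheta\kappa}[\vartheta f(\tilde{\boldsymbol z})]=\vartheta\,\mathbb C^\kappa[f(\tilde{\boldsymbol z})],$$
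and the same contradiction applies to (3). ∎

*Proof of Proposition 4.* For an event $\mathcal E$ of positive probability, Jensen's inequality gives
$$\mathbb C^{\kappa}[\tilde v]\ge\mathbb E[\tilde v\mid\mathcal E]+\kappa\log\mathbb P[\mathcal E].\tag{7}$$
This also holds at $\kappa=0$, where $\mathbb C^0$ denotes the essential supremum.

(1) Place $T=\lceil2\log(ek)\rceil$ stages in series, each consisting of $k$ parallel chains of $k$ activities. Every duration has support in $[0,1]$ and mean $1/k$, so its largest distribution is Bernoulli. We work under this distribution. Let $X_\ell$ be the length of the longest chain in stage $\ell$. The true value is
$$T\log\mathbb E[e^{X_1}]\le T\log\Big(k\big(1+(e-1)/k\big)^k\Big)\le T(\log k+2).$$

We recall how the conic bound is built. Each activity receives a deflection direction, which is a shift of the event times that fixes the start event. The shift shortens no activity's time window and lengthens the window of the given activity by a prescribed positive amount. Subject to this, it delays the end event as little as possible. Activities with the same direction form a group.

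The MLDR adds a nonnegative, scenario-dependent multiple of each group's direction to an affine schedule $\bar{\boldsymbol y}(\boldsymbol z)$. The result is a feasible schedule (Chen and Sim 2023, Proposition 3). Let $G_g(\boldsymbol z)$ be the delay of the end event caused by group $g$. By their derivation (39)–(40), every feasible solution of the conic bound has value at least
$$\mathbb C^{\kappa_0}[\bar y_{\rm end}(\tilde{\boldsymbol z})]+\sum_g\mathbb C^{\kappa_g}[G_g(\tilde{\boldsymbol z})]\tag{8}$$
for some such schedule and some nonnegative tolerances with $\kappa_0+\sum_g\kappa_g=1$.

An optimal direction for an activity in stage $\ell$ lengthens that stage by the prescribed amount and leaves the lengths of the other stages unchanged. Each group therefore lies within one stage. Let $d_\ell(\boldsymbol z)$ be the affine time that $\bar{\boldsymbol y}$ allots to stage $\ell$. Then $\bar y_{\rm end}=\sum_\ell d_\ell$, and feasibility gives
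$$d_\ell+\sum_{g\text{ in stage }\ell}G_g\ge X_\ell.$$

Let $\mathcal E_\ell$ be the event that one chain of stage $\ell$ has all durations equal to one, while all other durations in that stage are zero. Then
$$\mathbb P[\mathcal E_\ell]\ge k^{-k}(1-1/k)^{k(k-1)}\ge(ek)^{-k}.$$
On $\mathcal E_\ell$ we have $X_\ell=k$. By symmetry, every duration still has conditional mean $1/k$, so $\mathbb E[d_\ell\mid\mathcal E_\ell]=\mathbb E[d_\ell]$.

Bound the first term of (8) below by its mean, and apply (7) with $\mathcal E_\ell$ to each group in stage $\ell$. This shows that (8) is at least
$$\sum_{\ell\in[T]}\mathbb E[d_\ell]+\sum_{\ell\in[T]}\big(k-\mathbb E[d_\ell]\big)-k\log(ek)\ \ge\ \frac{Tk}2.$$
Dividing by $T(\log k+2)$ gives the stated ratio.

(2) Let the $m$ durations be independent Bernoulli variables with mean $1/m$, and take $\kappa=1/(2\log m)$. Applying (7) to the event that all durations equal one shows that the certainty equivalent is at least $m-\kappa m\log m=m/2$.

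The SAA estimate is at most the largest of the $S$ sampled completion times. By Jensen's inequality, the expectation of this maximum is at most
$$\log\Big(S\big(1+(e-1)/m\big)^m\Big)\le\log S+2.\qquad∎$$
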